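\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\QED}{\hfill{\bf Q.E.D.}\par\medskip}

\title{The Price of Stability on Every Network in Nonconvex Decomposition: Lower Bounds for Fixed-Parameter Linear Methods and a Matching Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hong's proximal primal dual algorithm (Prox-PDA) solves smooth nonconvex linearly constrained problems at the rate $\cO(1/r)$, provided that its penalty exceeds a threshold set by the spectral gap $\sigma$ of the constraints. We ask how much of this rate survives if the method must remain stable whatever the gap is. We consider smooth nonnegative objectives and all linear methods with constant coefficients, arbitrary finite memory, and $m$ multiplications by $A^TA$ per gradient evaluation. Suppose that on every ring network the successive differences of the iterates vanish, even after finitely many gradient errors. We show that, for fixed $m$ and small $\eps$, such a method needs $\Omega(\sigma^{-1/2}\eps^{-1-1/(4m)})$ iterations before its average squared stationarity gap stays below $\eps$ on problems with gap $\sigma$. A single-loop algorithm attains this order. The lower bound loses only a factor $\log^3(1/\eps)$ if we merely forbid exponential growth. Hence every method of this kind with a uniform $\cO(1/r)$ rate diverges exponentially on some ring after finitely many arbitrarily small errors. We also examine the linearized Prox-PDA with increasing penalty, which needs no knowledge of $\sigma$. Even with exact gradients and a known Lipschitz constant, no nondecreasing unbounded schedule fixed in advance gives it a complexity polynomial in the network size and $1/\eps$.
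\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ f(x),\quad {\rm s.t.}\ Ax=b,
\end{equation}
where $f$ is smooth and bounded below but need not be convex. Let $\sigma$ be the smallest nonzero eigenvalue of $A^TA$, after normalizing $\|A\|\le1$. Hong \cite{hong} proved that Prox-PDA and its linearized version Prox-GPDA reduce a squared stationarity gap at the rate $\cO(1/r)$ once the penalty $\beta$ exceeds a threshold of order $1/\sigma$. For convex $f$, he showed that Prox-PDA converges with every $\beta>0$. For nonconvex $f$, he proposed avoiding the threshold by letting $\beta$ grow, and proved convergence without a rate. This paper is about how far the dependence of the parameters on $\sigma$ can be removed.

\subsection{A Motivating Example}

\noindent{\bf Consensus on a Ring.} Let $N\ge3$ agents sit on a cycle. Agent $j$ holds a vector $x_j$ and a loss $f_j$, and the constraint says that neighbors agree. Then
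\begin{equation}\label{eq:ring}
f(x)=\sum_{j=1}^Nf_j(x_j),\qquad (A^TAx)_j=\tfrac14(2x_j-x_{j-1}-x_{j+1}),
\end{equation}
with indices taken modulo $N$. A multiplication by $A^TA$ costs each agent one transmitted vector. The gap is $\sigma=\sin^2(\pi/N)$, and no agent can read it off its own neighborhood. One would like an update rule that is fast on the networks it was designed for, and that does not break down when the network turns out to be larger.

\subsection{Literature Review}

For convex losses such rules exist: NIDS \cite{nids} converges exactly with a stepsize independent of the network. For nonconvex losses, the known guarantees for Prox-PDA, EXTRA \cite{extra} and gradient tracking \cite{next} use either parameters tied to $\sigma$ or vanishing stepsizes. Decentralized gradient descent (DGD) needs neither \cite{zeng}. However, its bias is proportional to its stepsize, which leads to complexity $\cO(\eps^{-3/2})$ on a fixed network.

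Sun and Hong \cite{sun} proved the lower bound $\Omega(\sigma^{-1/2}\eps^{-1})$ for distributed first-order methods, and nearly attained it with a method tuned to the spectrum. Hong, Zeng, Zhang and Sun \cite{div} showed that Prox-PDA and related methods can diverge when the local gradients are not Lipschitz. All our examples have Lipschitz local gradients and nonnegative local losses. Yang, Li, Fatkhullin and He \cite{yang} showed that untuned diminishing stepsizes can cost a factor exponential in an unknown Lipschitz constant. In our setting that constant is known.

The closest upper bound is that of Li, Deng, Hu and Cui \cite{li}, for composite problems. They combine a perturbed dual step (cf.\ \cite{haj}), a slowly moving proximal center (cf.\ \cite{zhang}) and dual momentum, and obtain $\cO(\eps^{-5/4})$ for the squared residual. This is the exponent of our case $m=1$. Their lower bounds concern one parametric family without momentum. We instead treat a whole class of methods through transfer functions, as in \cite{arj,vanscoy}.

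The question we answer is the following. {\it How fast can a fixed-parameter linear method be, if it has to be stable on every network?} With $m$ transmitted vectors per gradient evaluation, the optimal complexity for the average gap is $\Theta(\sigma^{-1/2}\eps^{-1-1/(4m)})$, in the sense made precise in Section~\ref{sec:class} (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Thus the best rates are $T^{-4/5},T^{-8/9},T^{-12/13},\dots$ for $m=1,2,3,\dots$, and no finite $m$ gives $1/T$. We then show that the increasing penalty of \cite[Algorithm~5]{hong} has superpolynomial complexity on rings (Theorem~\ref{thm:ip}).

\section{The Class of Algorithms}\label{sec:class}

\subsection{The Assumptions}

We translate a feasible starting point to the origin, so that $b=0$, and rescale. Throughout we assume the following.
\begin{itemize}
\item[A1.] The matrix $S:=A^TA$ is nonzero and $S\preceq I$. Its smallest nonzero eigenvalue is $\sigma(S)$.
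\item[A2.] The function $f$ belongs to the class $\cF$ of nonnegative functions with $1$-Lipschitz gradient.
\end{itemize}
Every $f\in\cF$ satisfies $\|\nabla f\|^2\le2f$. A {\it ring instance} is a problem of the form \eqref{eq:ring} with every $f_j\in\cF$.

Let $\Pi$ be the orthogonal projector onto the null space of $A$. We measure stationarity by
\begin{equation}
Q(x):=\|\Pi\nabla f(x)\|^2+\|x-\Pi x\|^2 .
\end{equation}
The gap used in \cite{hong} has the form $\|\nabla f(x)+A^T\mu\|^2+\|Ax\|^2$ for some $\mu$. It is at least $\sigma(S)Q(x)$, so lower bounds on $Q$ carry over to it up to this factor.

\subsection{Fixed-Parameter Linear Methods}

\begin{definition}
A {\bf method of degree $m\ge1$} is a recursion
\begin{equation}\label{eq:method}
x^r+\sum_{j=1}^qd_j(S)x^{r-j}=-\sum_{j=0}^qp_j(S)g^{r-j},\qquad g^r=\nabla f(x^r)+\xi^r,\qquad r\ge0,
\end{equation}
with $x^r=g^r=0$ for $r<0$. Here $q$ is arbitrary, $d_j$ and $p_j$ are real polynomials of degree at most $m$, and $p_0\in[0,1)$ is a constant. A run is {\bf exact} if all errors $\xi^r$ vanish, and {\bf perturbed} if all but finitely many vanish.
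\end{definition}

When $p_0>0$ the step is a proximal step, and it is uniquely defined because $p_0<1$. It is convenient to write
\[
D(z,\lambda)=z^q+\sum_{j=1}^qd_j(\lambda)z^{q-j},\qquad P(z,\lambda)=\sum_{j=0}^qp_j(\lambda)z^{q-j},\qquad G=P/D .
\]

To see the scope of the definition, take an algorithm that stores finitely many vectors, initially zero. Suppose it repeats a fixed list of linear combinations, one gradient evaluation, and $m$ multiplications by $S$. On an eigenvector of $S$ with eigenvalue $\lambda$, its $z$-transform is a linear system in which $\lambda$ enters only $m$ equations, each affinely. Cramer's rule then gives \eqref{eq:method}.

For example, Prox-GPDA with $A^TA+B^TB=I$ and $\alpha=1/\beta$, which is a form of EXTRA, has degree one. Gradient tracking has degree two. Their transfer functions are, respectively,
\begin{equation}\label{eq:examples}
G=\frac{\alpha(z-1)}{(z-1)^2+\lambda(2z-1)},\qquad G=\frac{\alpha(z-1)}{(z-1+\lambda)^2}.
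\end{equation}
For Prox-PDA with $\beta>1$, the first of these is multiplied by $z$. DGD has $G=\alpha/(z-1+\lambda)$.

\begin{definition}\label{def:props}
A method is
\begin{itemize}
\item {\bf stable} if $\limsup_r\|x^r\|^{1/r}\le1$ for every perturbed run on every ring instance;
\item {\bf settling} if $x^{r+1}-x^r\to0$ for every perturbed run on every ring instance;
\item {\bf $(\sigma,\eps,T)$-accurate} if, whenever [A1]--[A2] hold and $\sigma(S)\ge\sigma$, the exact run satisfies
\[
\frac1t\sum_{r<t}Q(x^r)\le\eps f(0)\qquad\text{for all }t\ge T .
\]
\end{itemize}
\end{definition}

A settling method is stable. Neither property asks for any accuracy or speed. Both involve only finitely many errors, whereas \cite[Section~5]{hong} allows square-summable errors above the penalty threshold. Accuracy is stated for the average gap, which is the quantity bounded in the proof of \cite[Theorem~3.1]{hong}. The coefficients of a method, and its memory $q$, may depend on $\sigma$, $\eps$ and $T$.

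\section{The Lower Bound}

The argument compares two sets of eigenvalues. Speed makes $G$ large at $\lambda=0$, and stability spreads this largeness to an interval of small $\lambda$ and to $z$ near $1$. Accuracy makes $G$ small on $[\sigma,2\sigma]$. A rational function of degree $m$ cannot separate the two intervals too sharply.

\subsection{Preliminaries}

A common factor of $P$ and $D$ can be taken monic in $z$. Cancelling it changes no run and does not increase the degree. We therefore assume that $P$ and $D$ are coprime. Their resultant in $z$ is then a nonzero polynomial, so $P(\cdot,\lambda)$ and $D(\cdot,\lambda)$ share a root for only finitely many $\lambda$. Let $\Lambda$ be the set of ring eigenvalues $\sin^2(\pi k/N)$ with these exceptions removed. It is dense in $[0,1]$.

We use three classical facts \cite{be} about a real polynomial $p$ of degree at most $k$ with $|p|\le1$ on $[-1,1]$.
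\begin{itemize}
\item Markov: $|p'|\le k^2$ on $[-1,1]$.
\item Chebyshev: $|p|\le(2X)^k$ on $[-X,X]$ for $X\ge1$.
\item Bernstein: $|p(\cosh w)|\le e^{k|\re w|}$ for $w\in\C$.
\end{itemize}
We identify $\R^2$ with $\C$, so that gradients of functions on the plane are complex numbers.

\subsection{The Analysis Steps}

The first lemma turns a root of $D+hP$ into a run of the method.

\begin{lemma}\label{lem:plant}
Let $\lambda\in\Lambda$ and $\zeta,h\in\C$ satisfy $\zeta\ne0$ and $D(\zeta,\lambda)+hP(\zeta,\lambda)=0$. Suppose that $F\in\cF$ is defined on $\C$ and $\nabla F(\zeta^r)=h\zeta^r$ for all $r\ge0$. Then some ring instance has a perturbed run with $x_j^r=\omega^j\zeta^r$ for all $r\ge q$, where $|\omega|=1$.
\end{lemma}

\pf Since $\lambda\in\Lambda$, we have $P(\zeta,\lambda)\neq0$. Let $u^r=-\zeta^{r+q}/P(\zeta,\lambda)$ for $r\ge0$ and $u^r=0$ for $r<0$. With $d_0=1$, define
\[
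X^r=-\sum_{l=0}^qp_l(\lambda)u^{r-l},\qquad Y^r=\sum_{l=0}^qd_l(\lambda)u^{r-l}.
\]
Convolutions commute, so $\sum_ld_l(\lambda)X^{r-l}=-\sum_lp_l(\lambda)Y^{r-l}$. For $r\ge q$ we have $X^r=\zeta^r$ and $Y^r=h\zeta^r$.

Write $\lambda=\sin^2(\pi k/N)$ and $\omega=e^{2\pi ik/N}$. The vector $(\omega^j)_j$ is an eigenvector of the ring matrix with eigenvalue $\lambda$. Take $f_j(x)=F(\omega^{-j}x)$. Then $x_j^r=\omega^jX^r$ and $g_j^r=\omega^jY^r$ satisfy \eqref{eq:method}, with $\xi^r=0$ for $r\ge q$. \QED

Replacing $F$ by $a^2F(\cdot/a)$ multiplies the run and its errors by $a$. The errors can therefore be made as small as we like.

Next we locate the poles of a stable method.

\begin{lemma}\label{lem:poles}
A stable method of degree $m$ has the following properties.
\begin{enumerate}
\item[(a)] $D(z,\lambda)\ne0$ for $|z|>1$ and $\lambda\in[0,1]$.
\item[(b)] $G(z,\lambda)\notin(-\infty,-1]$ for $|z|>1$ and $\lambda\in\Lambda$.
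\item[(c)] If $s>0$, $\lambda\in\C$ and $D(e^s,\lambda)=0$, then $|\lambda|\ge s^2/(4m^2)$.
\end{enumerate}
\end{lemma}

\pf Apply Lemma~\ref{lem:plant} with $F(x)=h|x|^2/2$ and $h\in[0,1]$. It shows that $D+hP$ has no root in $|z|>1$ when $\lambda\in\Lambda$. The case $h=0$ and continuity of the roots give (a), and the case $h>0$ gives (b).

For (c), let $\pi_k(\lambda)$ be the sum of the $k$th powers of the roots of $D(\cdot,\lambda)$. By Newton's identities it is a polynomial of degree at most $mk$. By (a), $|\pi_k|\le q$ on $[0,1]$. Write $1-2\lambda=\cosh w$. Then $|\lambda|^{1/2}=|\sinh(w/2)|\ge|\re w|/2$, and Bernstein's inequality gives
\[
|\pi_k(\lambda)|\le q\exp\big(2mk|\lambda|^{1/2}\big).
\]
The largest modulus of a root equals $\limsup_k|\pi_k(\lambda)|^{1/k}$. Hence $s\le2m|\lambda|^{1/2}$. \QED

The third lemma records what accuracy says about $G$. It uses only convex quadratics on two agents.

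\begin{lemma}\label{lem:acc}
Let a stable method be $(\sigma,\eps,T)$-accurate with $\sigma\le1/2$. Let $M\ge1$ satisfy $4M\eps\le1$, and put $s_1=1/(4M\eps T)$. Then
\begin{align}
|G(e^{s_1},0)|&\ge M,\label{eq:large}\\
|P(e^s,\lambda)|&\le2\sqrt\eps\,|D(e^s,\lambda)|\qquad\text{for }s\in[0,1/T],\ \lambda\in[\sigma,2\sigma].\label{eq:small}
\end{align}
\end{lemma}

\pf Let $S=\frac\lambda2\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with $\lambda\in[\sigma,2\sigma]$. Let $v$ be a unit eigenvector with eigenvalue $\lambda'\in\{0,\lambda\}$, and let $f(x)=\frac h2\|x-v\|^2$ with $0<h\le1$. The exact run stays on the line spanned by $v$.

Accuracy implies $\sum_{r<t}Q(x^r)\le\frac{\eps h}2(T+t)$ for every $t\ge1$. For $z=e^s>1$ it follows that
\begin{equation}\label{eq:abel}
(1-z^{-1})\sum_{r\ge0}z^{-r}Q(x^r)=(1-z^{-1})^2\sum_{t\ge1}z^{1-t}\sum_{r<t}Q(x^r)\le\frac{\eps h}2(1+sT).
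\end{equation}
Here $Q(x^r)=\|g^r\|^2$ if $\lambda'=0$, and $Q(x^r)=\|x^r\|^2$ if $\lambda'=\lambda$. In both cases the means $\bar x$ and $\bar g$ of $x^r$ and $g^r$ under the weights $(1-z^{-1})z^{-r}$ exist. They satisfy
\[
\bar x=-G(z,\lambda')\bar g,\qquad \bar g=h(\bar x-v).
\]

First take $\lambda'=0$, $h=1/M$ and $s=s_1$. Jensen's inequality and \eqref{eq:abel} give $\|\bar g\|\le h/2$. Since $(1+hG)\bar g=-hv$, we get $|1+hG|\ge2$, which implies \eqref{eq:large}.

Next take $\lambda'=\lambda$, $h=1$ and $0<s\le1/T$. Then $\|\bar x\|\le\sqrt\eps\le1/2$, so $|G|=\|\bar x\|/\|\bar x-v\|\le2\sqrt\eps$. The case $s=0$ of \eqref{eq:small} follows by continuity. \QED

The bounds \eqref{eq:large} and \eqref{eq:small} hold at different values of $z$. The methods in \eqref{eq:examples} exploit exactly this, since their $G$ vanishes at $z=1$ for every $\lambda>0$. The next lemma shows that stability on all rings forbids such a drop, and it is the only step that uses nonconvex losses. The cycles in part (a) are similar in spirit to those of \cite{gtd}.

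\begin{lemma}\label{lem:transfer}
Let $\lambda\in\Lambda$ and $s_1>0$.
\begin{enumerate}
\item[(a)] If the method is settling and $G(e^{s_1},\lambda)\ge1$, then $|P(1,\lambda)|\ge|D(1,\lambda)|$.
\item[(b)] If the method is stable, $\kappa\ge4$ and $0<s_0\le s_1$, then
\begin{equation}\label{eq:transfer}
G(e^{s_1},\lambda)+2\kappa^3\le(s_1/s_0)^{1/(\kappa-2)}\big(G(e^{s_0},\lambda)+2\kappa^3\big).
\end{equation}
\end{enumerate}
\end{lemma}

\pf We first prove (a). Suppose that $|P(1,\lambda)|<|D(1,\lambda)|$. For $h\in[-1,0]$, the polynomial $D(\cdot,\lambda)+hP(\cdot,\lambda)$ has leading coefficient $1+hp_0>0$ and does not vanish at $1$.

We claim it has no other root $\zeta$ on the unit circle. Let $\phi(t)$ equal $1-t^2/2$ on $[0,1]$, $(2-t)^2/2$ on $[1,2]$, and $0$ beyond. Then $F(x)=|h|\phi(|x|)$ lies in $\cF$, and $\nabla F(x)=hx$ for $|x|\le1$. Such a root would give, by Lemma~\ref{lem:plant}, a run with $|x_j^{r+1}-x_j^r|=|\zeta-1|>0$ for all $r\ge q$.

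The number of roots outside the unit disc is therefore constant on $h\in[-1,0]$. It is zero at $h=0$ by Lemma~\ref{lem:poles}(a). But $e^{s_1}$ is a root for $h=-1/G(e^{s_1},\lambda)$, a contradiction.

We now prove (b). Let $s=a(1+i\kappa)$ with $a>0$, and put $w=G(e^s,\lambda)$. We claim that the three inequalities
\begin{equation}\label{eq:forbidden}
\im w>0,\qquad |w|\ge2\kappa^2,\qquad \re w\le(\kappa-2)\im w
\end{equation}
cannot hold together. Suppose they do. Put $h=-1/w$, $\eta=\im h>0$ and $\phi_0=(\re h+\kappa\eta)/2$, and define
\begin{equation}\label{eq:spiral}
F(x)=|x|^2\big(\phi_0+\eta\sin(\arg x-\kappa\ln|x|)\big),\qquad F(0)=0 .
\end{equation}
The third inequality in \eqref{eq:forbidden} says that $\phi_0\ge\eta$, so $F\ge0$.

To bound the Hessian, note that locally
\[
|x|^2\sin(\arg x-\kappa\ln|x|)=\im(x^{c+1}\bar x^{c}),\qquad c=(1-i\kappa)/2 .
\]
Since $|c-1|=|c|\le|c+1|$, the second derivative of this function in any unit direction has modulus at most $4|c+1|^2=9+\kappa^2$. Away from the origin we thus have
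\[
\|\nabla^2F\|\le(10+\kappa+\kappa^2)|h|\le2\kappa^2|h|\le1 .
\]
As $F$ is $C^1$ at the origin, $F\in\cF$.

The points $x=e^{sr}$ lie on the spiral $\arg x=\kappa\ln|x|$. There the radial derivative of $F$ is $(2\phi_0-\kappa\eta)|x|$ and the tangential derivative is $\eta|x|$, so $\nabla F(x)=hx$. Lemma~\ref{lem:plant} gives a run growing like $e^{ar}$. This contradicts stability and proves the claim.

By Lemma~\ref{lem:poles}(a) and (b), the principal argument
\[
\psi(s):=\Arg\big(G(e^s,\lambda)+2\kappa^3\big)
\]
is a bounded harmonic function on $\re s>0$. It vanishes on the positive real axis. On the ray $s=a(1+i\kappa)$, one of the inequalities in \eqref{eq:forbidden} fails. In the three cases we get $\psi\le0$, $\psi\le1/(\kappa-1)$ and $\psi\le1/(\kappa-2)$, respectively. Because $\arctan\kappa\ge1$, the inequality
\[
\psi(s)\le\frac{\Arg s}{\kappa-2}
\]
holds on both rays. By the Phragm\'en--Lindel\"of principle for bounded harmonic functions, it holds in the sector between them.

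Differentiate with respect to $\Arg s$ at the real axis, where both sides vanish. The Cauchy--Riemann equations give
\[
s\,\frac{d}{ds}\ln\big(G(e^s,\lambda)+2\kappa^3\big)\le\frac1{\kappa-2},\qquad s>0 .
\]
Integrating from $s_0$ to $s_1$ yields \eqref{eq:transfer}. \QED

We can now state the main result.

\begin{theorem}\label{thm:lower}
For each $m\ge1$ there is $\eps_0(m)>0$ with the following property. Let $0<\sigma\le1/2$ and $0<\eps\le\eps_0(m)$, and let a method of degree $m$ be $(\sigma,\eps,T)$-accurate.
\begin{itemize}
\item {\bf (Settling Methods).} If the method is settling, then
\[
T\ge\frac{\sigma^{-1/2}\eps^{-1-1/(4m)}}{1792\,m^{5/2}} .
\]
\item {\bf (Stable Methods).} If the method is stable, then
\[
T\ge\frac{\sigma^{-1/2}\eps^{-1-1/(4m)}}{4480\,m^{5/2}\,(2+\ln(1/\eps))^3} .
\]
\end{itemize}
\end{theorem}

\pf Put $\kappa=2+\ln(1/\eps)$. In the settling case let $M=8$ and $s_0=0$. In the stable case let $M=20\kappa^3$ and $s_0=1/T$. Choose $\eps_0(m)$ so that every $\eps\le\eps_0(m)$ satisfies
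\begin{equation}\label{eq:eps0}
\kappa\ge4,\qquad80\kappa^3\eps\le1,\qquad2\sqrt\eps<(192m^2)^{-m}.
\end{equation}
Let $s_1=1/(4M\eps T)$, $z_0=e^{s_0}$, $z_1=e^{s_1}$ and $\ell=\min\{\sigma,\,s_1^2/(8m^3)\}$.

First we extend \eqref{eq:large} to an interval. By Lemma~\ref{lem:poles}(c), every root of $D(z_1,\cdot)$ has modulus at least $2m\ell$. Hence
\[
|D(z_1,\lambda)|\le\Big(1+\frac1{2m}\Big)^m|D(z_1,0)|\le2|D(z_1,0)|,\qquad\lambda\in[0,\ell].
\]
By Markov's inequality, $|P(z_1,\cdot)|$ is at least half of its maximum over $[0,\ell]$ on some interval $J\subset[0,\ell]$ of length $\ell/(4m^2)$. So $|G(z_1,\cdot)|\ge M/4\ge2$ on $J$. By Lemma~\ref{lem:poles}(b), $G(z_1,\cdot)\ge M/4$ on $J\cap\Lambda$.

Second we pass from $z_1$ to $z_0$. We claim that
\begin{equation}\label{eq:onJ}
|D(z_0,\lambda)|\le|P(z_0,\lambda)|,\qquad\lambda\in J .
\end{equation}
By density it suffices to treat $\lambda\in J\cap\Lambda$. The settling case is Lemma~\ref{lem:transfer}(a). In the stable case $1\le s_1/s_0\le1/\eps$, so the first factor on the right of \eqref{eq:transfer} is at most $e$. Therefore $G(z_0,\lambda)\ge(7/e-2)\kappa^3\ge1$.

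Finally we compare $J$ with $I=[\sigma,2\sigma]$. Write $D_0=D(z_0,\cdot)$ and $P_0=P(z_0,\cdot)$. Chebyshev's inequality, \eqref{eq:onJ} and \eqref{eq:small} give
\[
\max_I|D_0|\le\Big(\frac{8\sigma}{|J|}\Big)^m\max_J|P_0|\le\Big(\frac{48\sigma}{|J|}\Big)^m\max_I|P_0|\le2\sqrt\eps\Big(\frac{48\sigma}{|J|}\Big)^m\max_I|D_0| .
\]
The polynomial $D_0$ is not identically zero. Otherwise $P_0$ would vanish too by \eqref{eq:small}, and $z-z_0$ would divide both $P$ and $D$. Consequently
\[
\ell\le192m^2\sigma(2\sqrt\eps)^{1/m}.
\]
By \eqref{eq:eps0} this forces $\ell<\sigma$, so $\ell=s_1^2/(8m^3)$ and $s_1\le56\,m^{5/2}\sigma^{1/2}\eps^{1/(4m)}$. Substituting into $T=1/(4M\eps s_1)$ gives both bounds. \QED

\begin{corollary}\label{cor:exact}
Suppose that a method of some degree has, for some $\sigma\in(0,1/2]$ and $\nu<\infty$, the guarantee $\sum_{r\ge0}Q(x^r)\le\nu f(0)$ for exact runs whenever [A1]--[A2] hold and $\sigma(S)\ge\sigma$. Then some ring instance has a perturbed run with $\limsup_r\|x^r\|^{1/r}>1$. Its errors may be taken arbitrarily small.
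\end{corollary}

\pf The method is $(\sigma,\eps,\lceil\nu/\eps\rceil)$-accurate for every $\eps$. If it were stable, Theorem~\ref{thm:lower} would fail as $\eps\to0$. Rescaling the instance makes the errors small. \QED

For Prox-PDA, Prox-GPDA and gradient tracking, the instability can be read directly from \eqref{eq:examples}, for every stepsize. Take $\kappa=4$ in \eqref{eq:transfer}, with $(s_0,s_1)=(\lambda,\sqrt\lambda)$ for the first two methods and $(\lambda^2,\lambda)$ for the third. The inequality fails as $\lambda\to0$.

\section{The Matching Algorithm}

The algorithm below passes a gradient step through $m$ damped second-order filters, and moves $x$ slowly toward the result. Each filter is a momentum gossip recursion, related to the loopless Chebyshev scheme of \cite{song}.

\begin{center}
\fbox{\begin{minipage}{5.6in}
\smallskip
\centerline{\bf Algorithm 1. The Cascaded Filter Method}
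\smallskip
Choose $m\ge1$ and $\gamma\in(0,1/2]$. Set $\rho=1-\gamma$ and $\alpha=\gamma/(36m)$.

Start from $x^0=0$, with $u_j^r=0$ for $r<0$. For $r=0,1,\dots$, compute
\begin{align*}
u_0^r&=x^r-\tfrac12g^r;\\
u_j^r&=\rho(2I-S)u_j^{r-1}-\rho^2u_j^{r-2}+\gamma^2u_{j-1}^r,\qquad j=1,\dots,m;\\
x^{r+1}&=(1-\alpha)x^r+\alpha u_m^r .
\end{align*}
\end{minipage}}
\end{center}

On a network, the $m$ vectors $u_j^{r-1}$ can be sent in a single round. Eliminating them gives
\[
D=(z-1+\alpha)\big(z^2-\rho(2-\lambda)z+\rho^2\big)^m-\alpha(\gamma z)^{2m},\qquad P=\tfrac\alpha2(\gamma z)^{2m},
\]
so the method has degree $m$. The response of the cascade to a constant input is
\[
W:=(I+\rho\gamma^{-2}S)^{-m}.
\]

Our first step bounds the lag of the filters, uniformly in $S$. Define
\[
a^r=x^r-\tfrac12\nabla f(x^r),\qquad e^r=u_m^r-Wa^r,\qquad v^r=(x^{r+1}-x^r)/\alpha .
\]
For a sequence such as $e$, write $\|e\|_t^2=\sum_{0\le r<t}\|e^r\|^2$.

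\begin{lemma}\label{lem:lag}
Suppose that [A1]--[A2] hold. Let $b_0=(2m/\gamma)^{1/2}\|a^0\|+\frac12(\sum_r\|\xi^r\|^2)^{1/2}$. Then $\|e\|_t\le b_0+\frac1{12}\|v\|_t$ for all $t$.
\end{lemma}

\pf On an eigenvalue $\lambda=2-2\cos\theta$ of $S$, one filter has impulse response $\gamma^2\rho^k\sin((k+1)\theta)/\sin\theta$. Its modulus is at most $\gamma^2(k+1)\rho^k$, which is a probability distribution on $k\ge0$ with mean $2\rho/\gamma$. Hence $u_m^r=\sum_kK_ku_0^{r-k}$, where $\sum_kK_k=W$ and the norms $\|K_k\|$ are dominated by a probability distribution with mean at most $\tau:=2m/\gamma$.

The tails $R_j=\sum_{k>j}K_k$ therefore satisfy $\|R_j\|\le1$ and $\sum_j\|R_j\|\le\tau$. With $a^r=\xi^r=0$ for $r<0$, summation by parts gives
\[
e^r=-\sum_{j\ge0}R_j(a^{r-j}-a^{r-j-1})-\frac12\sum_{k\ge0}K_k\xi^{r-k}.
\]
The increment $a^0-a^{-1}$ and the errors contribute at most $b_0$ to $\|e\|_t$. The other increments satisfy $\|a^{r+1}-a^r\|\le\frac32\alpha\|v^r\|$. By Young's convolution inequality they contribute at most $\frac32\alpha\tau\|v\|_t=\frac1{12}\|v\|_t$. \QED

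Our second step uses a Moreau envelope as the potential function, as in \cite{dd}. Let
\[
E(x):=\min_y\Big\{\tfrac12f(y)+\tfrac12\langle y,(W^{-1}-I)y\rangle+\tfrac12\|y-x\|^2\Big\}\ge0 .
\]
The problem is strongly convex. Let $y^r$ be its minimizer at $x=x^r$, and put $w^r=x^r-y^r$. The optimality condition reads
\begin{equation}\label{eq:opt}
y^r=W\big(x^r-\tfrac12\nabla f(y^r)\big),\quad\text{that is,}\quad(W^{-1}-I)y^r=w^r-\tfrac12\nabla f(y^r).
\end{equation}

\begin{lemma}\label{lem:descent}
Suppose that [A1]--[A2] hold. Then, for all $t$,
\[
E(x^t)+\frac\alpha6\|w\|_t^2\le\frac12f(0)+3\alpha b_0^2,\qquad\|v\|_t\le2\|w\|_t+2b_0 .
\]
\end{lemma}

\pf We have $v^r=-w^r+(Wa^r-y^r)+e^r$, and \eqref{eq:opt} gives $\|Wa^r-y^r\|\le\frac12\|w^r\|$. Thus $\|v\|_t\le\frac32\|w\|_t+\|e\|_t$. Together with Lemma~\ref{lem:lag}, this yields
\[
\|e\|_t\le\tfrac17\|w\|_t+1.1\,b_0
\]
and the second claim.

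Using $y^r$ as a trial point in $E(x^{r+1})$, we obtain
\[
E(x^{r+1})-E(x^r)\le\alpha\langle w^r,v^r\rangle+\frac{\alpha^2}2\|v^r\|^2\le\alpha\Big(-\frac12\|w^r\|^2+\|w^r\|\|e^r\|+\frac\alpha2\|v^r\|^2\Big).
\]
Sum over $r<t$. Since $\alpha\le1/72$, we have
\[
\|w\|_t\|e\|_t\le\big(\tfrac17+\tfrac18\big)\|w\|_t^2+2.5\,b_0^2,\qquad\tfrac\alpha2\|v\|_t^2\le\tfrac1{18}\big(\|w\|_t^2+b_0^2\big).
\]
The first claim follows from $\frac17+\frac18+\frac1{18}<\frac13$ and $E(0)\le f(0)/2$. \QED

\begin{theorem}\label{thm:upper}
Suppose that [A1]--[A2] hold. Then Algorithm 1 has the following properties.
\begin{itemize}
\item {\bf (Settling).} For every $S$ and all square-summable errors, $x^{r+1}-x^r\to0$.
\item {\bf (Speed and Bias).} The exact run satisfies, for every $t\ge1$,
\begin{equation}\label{eq:upper}
\frac1t\sum_{r<t}Q(x^r)\le f(0)\left[\frac{2400\,m}{\gamma t}+8\Big(\frac{2\gamma^2}{\sigma(S)}\Big)^{2m}\right].
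\end{equation}
\item {\bf (Complexity).} Let $0<\sigma\le1/2$, $0<\eps\le1$ and $\gamma=(\sigma/2)^{1/2}(\eps/16)^{1/(4m)}$. Then the method is $(\sigma,\eps,T)$-accurate for some $T\le14000\,m\,\sigma^{-1/2}\eps^{-1-1/(4m)}$.
\end{itemize}
\end{theorem}

\pf By Lemma~\ref{lem:descent}, $\|v\|_t$ is bounded in $t$. This proves the first part.

For the exact run, $\|a^0\|^2\le f(0)/2$, so $\alpha b_0^2\le f(0)/36$. Lemma~\ref{lem:descent} then gives $E(x^r)\le f(0)$ and $\|w\|_t^2\le6f(0)/\alpha$.

Applying $\Pi$ to \eqref{eq:opt} gives $\Pi\nabla f(y^r)=2\Pi w^r$, and hence $\|\Pi\nabla f(x^r)\|\le3\|w^r\|$. On the range of $S$, the eigenvalues of $W^{-1}-I$ are at least $1/\delta$, where $\delta=(2\gamma^2/\sigma(S))^m$. So \eqref{eq:opt} also gives
\[
\|y^r-\Pi y^r\|^2\le\delta^2\big(2\|w^r\|^2+f(y^r)\big)\le4\delta^2E(x^r).
\]
Therefore $Q(x^r)\le11\|w^r\|^2+8\delta^2f(0)$, and averaging proves \eqref{eq:upper}. For the last part, take $T=\lceil4800m/(\gamma\eps)\rceil$. \QED

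Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the complexity of settling methods, in both $\sigma$ and $\eps$, up to a factor depending only on $m$. If no estimate of $\sigma$ is available, one can take $\gamma=\frac12T^{-1/(4m+1)}$. Then \eqref{eq:upper} gives the rate $\cO(m\,\sigma(S)^{-2m}T^{-4m/(4m+1)})$ on all networks at once. By Theorem~\ref{thm:lower}, no family of stable methods of degree $m$ has a better exponent of $T$.

\section{Extension: The Cost of an Increasing Penalty}

The increasing-penalty methods of \cite[Section~6]{hong} have time-varying coefficients, so Theorem~\ref{thm:lower} does not cover them. Here we treat the linearized one, Prox-GPDA-IP, in the distributed form given in \cite[Section~7]{hong}. There $A$ is the unscaled incidence matrix and $B^TB$ is the signless Laplacian plus the identity. On a ring, with $S$ as in \eqref{eq:ring}, $y^r=A^T\mu^r$ and $\alpha_r=1/(5\beta^{r+1})$, it reads
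\begin{equation}\label{eq:ip}
x^{r+1}=x^r-\tfrac45Sx^r-\alpha_r\big(\nabla f(x^r)+y^r\big),\qquad y^{r+1}=y^r+\tfrac4{5\alpha_r}Sx^{r+1},\qquad x^0=y^0=0 .
\end{equation}
We assume only that
\begin{equation}\label{eq:sched}
1\le\beta^1\le\beta^2\le\cdots,\qquad\beta^r\to\infty .
\end{equation}
In this section the gradients are exact, and the bounds hold for every iterate in the stated range.

The idea is that, while $\alpha_r$ is of order $1/N$, the multipliers can push the iterates up a spiral ramp to an exponential height. Descending from there along a gentle slope takes exponential time. The proof is given in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:ip}
There are absolute constants $c,C,N_0>0$ with the following property. Let \eqref{eq:sched} hold, let $N\ge N_0$, and define
\[
\Theta_N=\sum_{r:\ C/(2N)<\alpha_r\le C/N}\alpha_r,\qquad\Xi_N=\sum_{r:\ \alpha_r>C/N}\alpha_r .
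\]
If $\Theta_N\ge12C$, then there is a ring instance with $N$ agents, $x_j\in\R^3$ and $f(0)>0$, on which \eqref{eq:ip} satisfies
\[
Q(x^r)\ge\frac{c\,f(0)}{1+\Xi_N}\qquad\text{for all }r\le\exp(c\,\Theta_N).
\]
\end{theorem}

For $\beta^r=r^a$ with $0<a<1$, both $\Theta_N$ and $\Xi_N$ are of order $N^{1/a-1}$. For example, with $\beta^r=\sqrt r$, reaching a relative accuracy of order $1/N$ can take $e^{\Omega(N)}$ iterations. No other schedule restores polynomial complexity.

\begin{corollary}
Fix a schedule satisfying \eqref{eq:sched}. There is no $k$ such that, on every ring instance and for every $\eps\in(0,1/2]$, iteration \eqref{eq:ip} reaches $Q(x^r)\le\eps f(0)$ at some $r\le(N/\eps)^k$.
\end{corollary}

\pf Suppose that such a $k\ge1$ exists, and let $\tau_r=\sum_{j<r}\alpha_j$. Give three agents the same scalar loss in $\cF$, equal to $1$ at the origin and with slope $-\sqrt{2\eps}$ until its value is $1/2$. Then \eqref{eq:ip} reduces to gradient descent, and $Q(x^r)=2\eps f(0)$ as long as $\tau_r\le1/(4\eps)$. Hence $\tau_R=\Omega(R^{1/k})$ as $R\to\infty$.

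The terms of $\tau_R$ with $\alpha_j\le1/R$ or $\alpha_j>C/N_0$ have bounded sum. The others belong to the sums $\Theta_N$ with $N=2^iN_0\le CR$, where we take $N_0$ to be an integer. There are $\cO(\log R)$ such sums, so one of them receives a contribution $\Omega(R^{1/k}/\log R)$. For that $N$, monotonicity gives $\Xi_N\le R$.

Theorem~\ref{thm:ip} now provides an instance with $N=\cO(R)$ on which accuracy $\eps=c/(2+2R)$ needs $\exp(\Omega(R^{1/k}/\log R))$ iterations. This is a contradiction for large $R$. \QED

\section{Concluding Remarks}

The dependence of the Prox-PDA penalty on the spectral gap cannot be removed by choosing another fixed-parameter linear method. Within that class, stability on all rings rules out a uniform $\cO(1/r)$ rate. The best remaining exponent is set by the number of transmitted vectors, however much memory is used. Letting the penalty of Prox-GPDA increase removes the threshold, but at a superpolynomial cost.

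Our results have definite limits. Theorem~\ref{thm:lower} concerns the average gap at the points where gradients are evaluated, and its stability hypothesis includes finitely many gradient errors. It does not cover restarts, nonlinear normalization as in \cite{free}, or methods that estimate $\sigma$ while running. Does the same exponent hold for the best iterate? Is the logarithmic factor for stable methods needed? What is the optimal trade-off when $m$ grows with $1/\eps$?

\section{Proof of Theorem \ref{thm:ip}}\label{sec:proof}

We prescribe a trajectory, compute the gradients that would produce it, and then fit a nonnegative smooth loss to these data.

Two absolute constants $K\ge1$ and $\vartheta\in(0,1/8]$ are fixed in Steps 4 and 5. We set $C=K/3$ and $N_0=\lceil1/\vartheta\rceil$. The symbol $\lesssim$ hides constants that do not depend on $K$, $\vartheta$, $N$ or the schedule.

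\medskip\noindent{\bf Step 1.} We define the trajectory. Let $a_r=\alpha_r/K\le1$, and let $r_0\le r<r_1$ be the indices that appear in $\Theta_N$. We call them the {\it window}. Put
\[
\lambda=\tfrac45\sin^2(\pi/N)\in[3/N^2,8/N^2],\qquad k_r=\lambda/a_r^2 .
\]
In the window, $1/(6N)<a_r\le1/(3N)\le\vartheta$, and $k_r$ is nondecreasing with values in $[27,288]$.

Define times by $t_{r_0}=0$ and $t_{r+1}=t_r+a_r$. Then $t_0=-\Xi_N/K$ and $\Theta:=t_{r_1}=\Theta_N/K\ge4$. Let $\chi:\R\to[0,1]$ be a $C^2$ cutoff that vanishes outside $(0,\Theta)$, equals $1$ on $[1,\Theta-1]$, and has $|\chi'|+|\chi''|\lesssim1$. With $H=e^{\vartheta\Theta}$, set
\[
X(t)=\chi(t)e^{(\vartheta+i)t},\qquad
v(t)=\begin{cases}1+e^{\vartheta t},&t\le\Theta,\\1+He^{-(t-\Theta)},&t\ge\Theta.\end{cases}
\]
Then $|X|+|X'|+|X''|\lesssim v$, and $\ln v$ is $1$-Lipschitz.

Write $X_r=X(t_r)$, $v_r=v(t_r)$ and $\Delta_r=(X_{r+1}-X_r)/a_r$. Starting from $w_0=0$ and $Y_0=0$, define
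\begin{equation}\label{eq:data}
w_{r+1}=w_r+a_rv_r,\qquad Y_{r+1}=Y_r+a_rk_rX_{r+1},\qquad g_r=-\Delta_r-a_rk_rX_r-Y_r .
\end{equation}
Outside the window $X_r=X_{r+1}=0$, so only the bounded values of $k_r$ matter. Our points, gradients and function values on $\C\times\R$ are
\[
Z_r=(X_r,w_r),\qquad\Gamma_r=(g_r,-v_r),\qquad F_{r+1}=F_r+\langle\Gamma_r,Z_{r+1}-Z_r\rangle,
\]
where $F_0$ is chosen in Step 4.

\medskip\noindent{\bf Step 2.} We check that these data are compatible with a Lipschitz gradient. Since $a_{r+1}\le a_r$, both $\Delta_r$ and $\Delta_{r+1}$ are within $\cO(a_rv_r)$ of $X'(t_{r+1})$. The quantities $a_rk_rX_r$, $a_{r+1}k_{r+1}X_{r+1}$, $Y_{r+1}-Y_r$ and $v_{r+1}-v_r$ are also $\cO(a_rv_r)$. Hence
\[
\|Z_{r+1}-Z_r\|+\|\Gamma_{r+1}-\Gamma_r\|\lesssim a_rv_r=w_{r+1}-w_r .
\]
Summing between two indices, and using $|w_j-w_l|\le\|Z_j-Z_l\|$, we get
\begin{equation}\label{eq:whitney}
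\|\Gamma_j-\Gamma_l\|\lesssim\|Z_j-Z_l\|,\qquad|F_j-F_l-\langle\Gamma_l,Z_j-Z_l\rangle|\lesssim\|Z_j-Z_l\|^2
\end{equation}
for all $j,l$. For the second bound, note that the expression is, up to sign, the sum of $\langle\Gamma_r-\Gamma_l,Z_{r+1}-Z_r\rangle$ over the steps between $j$ and $l$.

\medskip\noindent{\bf Step 3.} We bound the multiplier. Let $E_r=e^{\vartheta\min\{t_r,\Theta\}}$. For $r\le r_0$ we have $Y_r=0$. For $r>r_0$, $Y_r$ is a Riemann sum for
\[
\int_0^{\min\{t_r,\Theta\}}k(t)\chi(t)e^{\vartheta t}e^{it}\,dt,
\]
where $k(t)=k_j$ on $[t_j,t_{j+1})$. The steps in the window are at most $\vartheta$, so the error of this sum is $\lesssim\vartheta\int_0^{\min\{t_r,\Theta\}}e^{\vartheta t}dt\le E_r$.

Because $k$ is monotone and bounded, the function $k\chi e^{\vartheta t}$ has supremum and total variation $\lesssim E_r$ on the interval of integration. Integrating $e^{it}$ by parts shows that the integral is $\lesssim E_r$ as well. Therefore $|Y_r|\lesssim E_r$, and
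\begin{equation}\label{eq:size}
\|\Gamma_r\|^2+|\langle Y_r,X_r\rangle|\lesssim1+E_r^2 .
\end{equation}

\medskip\noindent{\bf Step 4.} We show that $F_r$ stays large for all $r\le H^2$. By \eqref{eq:data}, the Lagrangian $V_r=F_r+\langle Y_r,X_r\rangle$ satisfies $V_0=F_0$ and
\[
V_{j+1}-V_j=a_j\Big(k_j|X_{j+1}|^2-|\Delta_j|^2-a_jk_j\langle X_j,\Delta_j\rangle-v_j^2\Big).
\]

Suppose that $[t_j,t_{j+1}]\subset[1,\Theta-1]$. Then $|X_j|\le|X_{j+1}|=E_{j+1}$, $|\Delta_j|\le\sqrt2E_{j+1}$ and $v_j\le2E_{j+1}$. Hence
\[
V_{j+1}-V_j\ge a_jE_{j+1}^2\big(27(1-\sqrt2a_j)-6\big)\ge a_jE_{j+1}^2 .
\]
The steps of this type with $j<r$ cover $[2,\min\{t_r,\Theta-2\}]$, if that interval is nonempty. In any case their total contribution is at least
\[
\frac{e^{2\vartheta\min\{t_r,\Theta-2\}}-e^{4\vartheta}}{2\vartheta}\ge\frac{E_r^2-4}{4\vartheta}.
\]

Every other step changes $V$ by $\cO(a_jv_j^2)$. Those with $t_j<1$ contribute $\cO(1+|t_0|)$ in total. Those with $t_{j+1}>\Theta-1$ and $j<r$ contribute $\cO(r+H^2)=\cO(H^2)$. If there are any of the latter, then $H\le2E_r$.

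Combining these bounds with \eqref{eq:size}, we find an absolute constant $C_1\ge1$ such that
\[
F_r\ge F_0-\frac1\vartheta-C_1(1+|t_0|)+\Big(\frac1{4\vartheta}-C_1\Big)E_r^2,\qquad r\le H^2 .
\]
Fix $\vartheta=1/(4C_1+4)$ and $F_0=1+1/\vartheta+C_1(1+|t_0|)$. Then $F_r\ge1+E_r^2$, and \eqref{eq:size} gives
\begin{equation}\label{eq:pos}
\|\Gamma_r\|^2\lesssim F_r,\qquad r\le H^2 .
\end{equation}

\medskip\noindent{\bf Step 5.} We build the loss, using the convex-envelope formula of \cite{azagra}. Let $C_0\ge1$ be an absolute constant valid in \eqref{eq:whitney} and \eqref{eq:pos}, and fix $K=8C_0$. For $r\le H^2$ define
\[
U_r^\pm(Z)=F_r+\langle\Gamma_r,Z-Z_r\rangle\pm\tfrac K2\|Z-Z_r\|^2,\qquad U=\min_rU_r^+ .
\]
By \eqref{eq:pos}, $U\ge0$. With $R=\|Z-Z_j\|+\|Z-Z_l\|$, the bounds \eqref{eq:whitney} give
\[
U_j^+(Z)-U_l^-(Z)\ge-2C_0R^2+KR^2/4=0 .
\]
Thus $U\ge U_l^-$ for every $l$.

Let $\Phi$ be the convex envelope of $U+\frac K2\|\cdot\|^2$, and put $F=\Phi-\frac K2\|\cdot\|^2$. The conjugate of $\Phi$ is a maximum of quadratics with Hessian $I/(2K)$. So $\Phi$ is convex with $2K$-Lipschitz gradient, and $F$ has $K$-Lipschitz gradient.

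The functions $\frac K2\|\cdot\|^2$ and $U_r^-+\frac K2\|\cdot\|^2$ are convex minorants of $U+\frac K2\|\cdot\|^2$. Therefore
\[
\max\{0,U_r^-\}\le F\le U_r^+ .
\]
It follows that $F\ge0$, $F(Z_r)=F_r$ and $\nabla F(Z_r)=\Gamma_r$ for all $r\le H^2$.

\medskip\noindent{\bf Step 6.} We place the loss on the ring. Let $\omega=e^{2\pi i/N}$ and $f_j(X,w)=F(\omega^{-j}X,w)/K$, so that $f_j\in\cF$. The vector $(\omega^j)_j$ is an eigenvector of $\frac45S$ with eigenvalue $\lambda$. By \eqref{eq:data} and induction, the iterates of \eqref{eq:ip} are
\[
x_j^r=(\omega^jX_r,\,w_r),\qquad y_j^r=(\omega^jY_r/K,\,0),\qquad r\le H^2 .
\]
The last coordinate of every local gradient equals $-v_r/K$, and $v_r\ge1$. Hence $Q(x^r)\ge N/K^2$. Since $f(0)=NF_0/K$, we obtain
\[
Q(x^r)\ge\frac{f(0)}{KF_0}\qquad\text{for all }r\le H^2=\exp(2\vartheta\Theta_N/K).
\]
Finally, $F_0$ is at most an absolute constant times $1+\Xi_N$. The theorem follows. \QED

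\end{document}
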